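# The Sample Complexity of Learning Latent Graph Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network can be trained together with a distribution over its unknown graph, and the learned edge probabilities are then read as uncertainty about the underlying relations. Manenti, Zambon and Alippi justified this reading when the network is known and the output distribution is matched exactly. We determine how much data it requires when the network is unknown and has arbitrary depth. The answer depends on an effective degree $D$, comparable to the expected in-degree. Up to lower-order factors, $e^{2D}$ samples are necessary and sufficient for calibration. The exponential cost is not confined to unusual networks. Given any network and any latent distribution with large degrees and edge probabilities at most $1/4$, five additional message-passing layers let the doubled probabilities reproduce the outputs up to an exponentially small error. Conversely, for logarithmic degrees and features of fixed dimension, a simple estimator calibrates the graph in polynomial time without learning the full network.

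## 1. Introduction

Graph structure learning infers the relations used by a graph neural network (GNN) from the task that the network solves. Probabilistic methods model an input-output pair as $y=f(x,A)$, where a new unobserved graph $A$ is drawn for each pair. Their edge probabilities $\theta$ are *calibrated* if they agree with the true probabilities $\theta^*$. Since the graphs are never observed, calibration cannot be checked on held-out data and has to come from theory.

Manenti et al. (2025) showed that point-prediction losses do not ensure calibration. They also proved that a vanishing distributional loss does, if the model uses the true network $f^*$ and $f^*$ is suitably injective. In applications, however, the network is learned and the sample is finite. Their experiments on sparse graphs suggest that calibration can survive both changes. Whether it does in general, and at what cost, is the question studied here.

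Our contributions are the following.

1. We show that, for every network and every sufficiently dense latent distribution with probabilities at most $1/4$, wrong edge probabilities attain an exponentially small distributional loss. The competing network needs only five extra permutation-equivariant layers of polynomial size [Section 4.1].
2. We show that, with substantially fewer than $e^{2D}$ samples, all well-connected regular latent distributions of effective degree $D$ are indistinguishable [Section 4.2].
3. We give an estimator that calibrates the graph through an unknown network of any depth. It allows dependent inputs and needs a number of samples logarithmic in the number of nodes $N$ [Section 5].
4. We combine these results into matching bounds on the minimax sample size,
$$
\frac{e^{2D}}{CD^3}\le n^*\le C'e^{2D}(\log N+WD),
$$
where $W$ measures the complexity of the network on graphs with at most two nodes [Section 6].

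For comparison, if the network is known to be $y=Ax$, then $O(D\log N)$ samples suffice. The assumption that $f^*$ is known can therefore hide an exponential amount of data.

## 2. Related Work

**Graph structure learning.** Random latent graphs were trained jointly with predictors by Kipf et al. (2018), Franceschi et al. (2019) and Cini et al. (2023). The closest work is Manenti et al. (2025), whose model we adopt, with the independent edges used in their experiments. Liu et al. (2026) jointly identify a fixed interaction graph and its dynamics under a coercivity condition. We know of no finite-sample calibration guarantee or lower bound for a random graph observed through an unknown deep network.

**Latent variable models.** An unrestricted decoder can disguise its latent distribution (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Auxiliary variables or structured measurements can restore identifiability (Khemakhem et al., 2020; Zhang et al., 2026). We quantify how much the locality of message passing restores.

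**Network recovery.** For Ising models, the sample size is logarithmic in the number of nodes and exponential in the weighted degree (Santhanam & Wainwright, 2012; Klivans & Meka, 2017). Logarithmic bounds are also known for cascades (Netrapalli & Sanghavi, 2012). In both cases the form of the interaction is given. Supeesun & Fakcharoenphol (2017) read edges from cascades with two infected nodes. Our estimator uses a similar rare event, but must recognize it through an unknown function. It does so by consensus fitting (Fischler & Bolles, 1981) and, under noise, by kernel deconvolution (Stefanski & Carroll, 1990).

**Deterministic thinning and hashing.** Theorem 4.2 is a quantitative analogue, for graphs, of the deterministic thinning of Poisson processes (Ball, 2005; Angel et al., 2011). Its proof builds on three known ideas:

- Colour refinement distinguishes the nodes of a random graph (Babai et al., 1980).
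- Small GNNs can simulate colour refinement by hashing (Aamand et al., 2022).
- Random maps turn surplus entropy into prescribed distributions (Impagliazzo et al., 1989; Han & Verdú, 1993).

The additional difficulty is that the node names, the random bits and the edges to be thinned all come from the same graph.

## 3. Problem Formulation

Let $V=\{1,\dots,N\}$. For a matrix $\theta$ with zero diagonal and entries in $[0,1)$, let $P^\theta$ be the law of the directed graph with independent entries $A_{ij}\sim\mathrm{Bernoulli}(\theta_{ij})$. We observe $n$ independent pairs $(x,y)$ generated by
$$
x\sim P_x,\qquad A\sim P^{\theta^*},\qquad y=f^*(x,A)\in\mathbb R^N,
$$
with $A$ independent of $x$. The node features $x_i\in\mathbb R^p$ may depend on one another. Both $f^*$ and $\theta^*$ are unknown.

Node $i$ receives messages from $S_i=\{j:A_{ij}=1\}$, which we identify with row $i$ of $A$. Its *ancestor set* $B_i$ consists of $i$ and all nodes with a directed path to $i$. We write $A[B]$ for the subgraph induced on $B$. Define
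$$
w_{ij}=-\log(1-\theta_{ij}),\qquad D_i=\sum_jw_{ij}=-\log P^\theta(S_i=\emptyset).
$$
We call $D_i$ the *effective degree*. If all entries of $\theta$ are at most $1/2$, then $\mathbb E|S_i|\le D_i\le1.39\,\mathbb E|S_i|$.

Throughout, $c,C,D_0$ are positive absolute constants, and $\mathrm{TV}$ is total variation distance. The law of $T(A)$ for $A\sim P$ is denoted by $T_\#P$.

**Assumption 3.1 (locality).** The output $f_i(x,A)$ is determined by the labelled graph $A[B_i]$ and the features $x_{B_i}$.

This covers any depth, width and aggregation rule, with or without node identifiers. It implies that $y_i=g_i(x_i)$ when $S_i=\emptyset$, and that $y_i=g_{ij}(x_i,x_j)$ when $S_i=\{j\}$ and $S_j=\emptyset$. We restrict the complexity of these maps only.

**Assumption 3.2 (small maps).** The maps $g_i$ and $g_{ij}$ lie in given classes $\mathcal G_1$ and $\mathcal G_2$. Each class has an $h$-net in the supremum norm of size at most $e^{H(h)}$.

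**Assumption 3.3 (responsiveness).** There is a nondecreasing $\omega$ with $\omega(0+)=0$ such that, for all $A$, $i\ne j$, $h>0$ and measurable $g$,
$$
\begin{aligned}
P_x\big(|f_i(x,A)-g(x_i)|\le h\big)&\le\omega(h)&&\text{if }S_i\ne\emptyset,\\
P_x\big(|f_i(x,A)-g(x_i,x_j)|\le h\big)&\le\omega(h)&&\text{if }S_j=\emptyset,\ S_i\not\subseteq\{j\}.
\end{aligned}
$$

This says that incoming messages affect the output. Some such condition is needed, since a network could otherwise ignore the graph. Injectivity in $A$ is not required. The following examples are verified in Appendix A.8.

**Proposition 3.4.** *Assumption 3.3 holds in the following cases.*

*(a) The features are scalar, and each has conditional density at most $M$ given the others. The network is $f=z^L$, where $z^0=x$ and $z^{l+1}=z^l+\phi_l(Az^l)$. All activations $\phi_l$ are nondecreasing, and $\phi_0$ has slope at least $\zeta>0$. Here one may take $\omega(h)=2Mh/\zeta$ for all $N$ and $L\ge1$.*

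*(b) $P_x$ has a density, and each $f_i(\cdot,A)$ is real analytic on $\mathbb R^{Np}$ and depends nontrivially on $x_k$ for every $k\in S_i$.*

Fix $P_x$, $\mathcal G_1$, $\mathcal G_2$ and $\omega$, and let $\mathcal F$ be the class of all networks satisfying Assumptions 3.1–3.3. The goal is to estimate $\theta^*$ entrywise, uniformly over $f^*\in\mathcal F$.

## 4. Limitations of Distribution Matching

A network can modify its graph before using it. We call a map $T$ on graphs a *rewiring* if it has two properties:

- Row $i$ of $T(A)$ is contained in $B_i(A)$ and is determined by $A[B_i(A)]$.
- Each statement "$S_i=\emptyset$", and each statement "$S_j=\emptyset$ and $S_i=\{j\}$", holds in $T(A)$ exactly when it holds in $A$.

Write $f_T(x,A)=f(x,T(A))$.

**Lemma 4.1.** *If $f\in\mathcal F$ and $T$ is a rewiring, then $f_T\in\mathcal F$. For any $f$ and $x$, the output laws of $(f_T,\theta)$ and $(f,\theta^*)$ are within total variation distance $\mathrm{TV}(T_\#P^\theta,P^{\theta^*})$.*

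The proof is in Appendix A.1. A rewiring never reads $x$, so $f_T$ is as smooth in $x$ as $f$ is. The bounds in this section hold for all input distributions and output spaces, and persist under any observation noise.

### 4.1. Wrong Probabilities with Exponentially Small Loss

**Theorem 4.2.** *Let $\lambda>1$, and suppose that $\lambda\theta^*_{ij}\le1/2$ and $D_i(\theta^*)\ge D$ for all $i,j$. Put*
$$
\gamma=\min\Big\{1,\ \tfrac1{10}\big(1-\tfrac1\lambda\big)^2\big(\lambda-\tfrac12\big)\Big\}.
$$
*There is a deterministic, permutation-equivariant rewiring $T$, which only deletes edges, such that*
$$
\mathrm{TV}\big(T_\#P^{\lambda\theta^*},P^{\theta^*}\big)\le CN^3e^{-\gamma D}.
$$
*It is computed by five sum-aggregation layers followed by a binary edge mask, using ReLU networks of total size polynomial in $N$.*

*If the layers may use node identifiers, giving up equivariance, then $\lambda\theta^*$ can be replaced by any $\theta$ with $\lambda\theta^*\le\theta\le1/2$ entrywise.*

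The proof is in Appendices A.2 and A.3.

Consider the loss $\mathcal L^{dist}$ of Manenti et al., the expected squared maximum mean discrepancy, with a kernel bounded by one. This discrepancy is at most $2\,\mathrm{TV}$. Hence, whatever the true network,
$$
\mathcal L^{dist}(\lambda\theta^*,f^*_T)\le CN^6e^{-2\gamma D},
$$
although every nonzero edge probability is wrong by the factor $\lambda$. For fixed $\lambda$ and $D/\log N\to\infty$, no polynomial number of samples distinguishes the two models, so changing the loss cannot help. With identifiers, the competing distribution may also contain edges that never occur in the true one.

### 4.2. Indistinguishable Structures

Call $\theta$ a *$D$-expander* if its entries are at most $1/2$, every row and column of $w$ sums to $D$, and
$$
\sum_{i\in U,\,j\notin U}w_{ij}\ge\frac D4\min\{|U|,N-|U|\}\qquad\text{for all }U\subseteq V.
$$

**Theorem 4.3.** *Let $8\log N\le D\le D'$. Let $\theta^*$ be a $D$-expander and $\theta$ a $D'$-expander. There is a random rewiring $T$ such that, for independent $A^1,\dots,A^n\sim P^\theta$, also independent of $T$,*
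$$
\mathrm{TV}\Big(\mathrm{Law}\big(T(A^1),\dots,T(A^n)\big),(P^{\theta^*})^{\otimes n}\Big)
\le Cn\Big(N(e^{-D}-e^{-D'})+N^3e^{-2D}\Big).
$$
*If $\theta^*$ is constant off the diagonal, $T$ can be chosen permutation-equivariant.*

The proof is in Appendix A.4. The map $T$ is drawn once, so it defines a prior over deterministic networks. An estimator that succeeds for every $f^*_T$ also succeeds under this prior.

These rewirings may be large lookup tables. However, the same exponent is attained by a small network. For $D_0\le D\le N/4$ and $k=\lceil D\rceil$, define $\theta^\circ$ and $\theta^\bullet$ off the diagonal by
$$
w^\circ_{ij}=\frac D{N-1},\qquad
w^\bullet_{ij}=\frac D{2(N-1)}+\frac D{2k}\mathbf 1\{(j-i)\bmod N\in\{1,\dots,k\}\}.
$$
Both are $D$-expanders. On the band, $w^\bullet_{ij}-w^\circ_{ij}\ge0.35$, and so $\theta^\bullet_{ij}-\theta^\circ_{ij}>1/6$.

**Proposition 4.4.** *For $D\ge D_0$ and $N=\lceil4D\rceil$, there is a deterministic rewiring $T$, preserving all ancestor sets, such that*
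$$
\mathrm{TV}(T_\#P^{\theta^\circ},P^{\theta^\bullet})\le CD^3e^{-2D}.
$$
*It is computed by a message-passing network with node identifiers and size polynomial in $D$.*

The proof is in Appendix A.5.

## 5. Calibration from Two-Node Events

For $i\ne j$, consider two events that no rewiring can change:
$$
E_0=\{S_j=\emptyset,\ S_i=\emptyset\},\qquad E_1=\{S_j=\emptyset,\ S_i=\{j\}\}.
$$
Independence of the edges gives
$$
P(E_1\mid E_0\cup E_1)=\theta^*_{ij},\qquad P(E_0\cup E_1)\ge e^{-D_i-D_j}.\tag{1}
$$
These events are hidden, but they can be recognized because they make the outputs predictable from one or two inputs.

### 5.1. The Estimator

Fix $h$-nets of $\mathcal G_1$ and $\mathcal G_2$. For a net element $g$, evaluated at $x_i$ or $(x_i,x_j)$, let $F_i(g)=\mathbf 1\{|y_i-g|\le2h\}$. Write $\widehat{\mathbb E}$ for the sample average.

1. For each $i$, choose $\hat g_i$ in the first net to maximize $\widehat{\mathbb E}F_i(g)$. Call the maximum $\hat\pi_i$, and put $Z_i=F_i(\hat g_i)$.
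2. For each $i\ne j$, compute $\hat a_0=\widehat{\mathbb E}[Z_jZ_i]$ and $\hat a_1=\max_g\widehat{\mathbb E}[Z_j(1-Z_i)F_i(g)]$, maximizing over the second net.
3. Return $\hat\theta_{ij}=\hat a_1/(\hat a_0+\hat a_1)$, with $0/0=0$, and $\hat D_i=-\log\hat\pi_i$.

**Theorem 5.1.** *Let $f^*\in\mathcal F$, $\max_iD_i\le D$ and $\varepsilon,\delta\in(0,1)$. Put $\mu=e^{-2D}$ and $\eta=\varepsilon\mu/100$, and choose $h$ with $\omega(3h)\le\eta/2$. If*
$$
n\ge\frac C\mu\left(\frac{\log(N/\delta)}{\varepsilon^2}+\frac{H(h)}\varepsilon\right),
$$
*then $\max_{i,j}|\hat\theta_{ij}-\theta^*_{ij}|\le\varepsilon$ with probability at least $1-\delta$.*

*With $\mu=e^{-D}$ instead, the same conditions give $\max_i|\hat D_i-D_i|\le\varepsilon$ with that probability. Both statements remain true if each output is perturbed arbitrarily by at most $h$.*

The proof is in Appendix A.6. The network enters the bound only through $H$ and $\omega$, so there is no separate cost for depth or receptive field size.

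### 5.2. Noisy Outputs

**Proposition 5.2.** *Suppose that independent noise with known characteristic function $\varphi$ is added to every output. In the setting of Theorem 5.1, choose $h$ with $\omega(h)\le\eta/4$, and assume that*
$$
b=\inf\{|\varphi(t)|:|t|\le8/(h\sqrt\eta)\}>0.
$$
*A smoothed estimator attains the same accuracy and confidence whenever*
$$
n\ge Cb^{-4}\eta^{-2}\big(H(h\eta/4)+\log(N/\delta)\big).
$$

The proof is in Appendix A.7. If $\omega(h)\le Kh^\alpha$, the factor $b^{-4}$ is polynomial in $e^D/\varepsilon$ for Laplace noise. For Gaussian noise it is exponential in a power of $e^D/\varepsilon$. The dependence on $N$ remains logarithmic.

### 5.3. Computational Complexity

Suppose that $x_i\in[0,1]^p$, that the small maps are $\Lambda$-Lipschitz and bounded by $\Lambda\ge1$, and that $\omega(h)\le Kh^\alpha$. As nets, use bounded functions with values in $h\mathbb Z$ that are constant on grid cubes of diameter at most $h/(2\Lambda)$. Then $H(h)=O_p((\Lambda/h)^{2p}\log(2\Lambda/h))$.

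Each maximization in Section 5.1 separates over the cubes, and each sample votes for at most five values. The estimator therefore runs in time $O_p(N^2n\log n)$. For fixed $p$ and $\alpha$, it needs
$$
n=\mathrm{poly}(e^D,K,\Lambda,1/\varepsilon)\log(N/\delta)
$$
samples. In particular, calibration takes polynomial time when $D=O(\log N)$.

## 6. The Price of an Unknown Network

Let $n^*$ be the least sample size at which some estimator has entrywise error at most $1/20$ with probability at least $3/4$, for all $f^*\in\mathcal F$ and all $\theta^*$ with $\max_iD_i\le D$.

**Theorem 6.1.** *Suppose that $\mathcal F\ne\emptyset$, and that $H(h)\le W\log(2/h)$ and $\omega(h)\le Kh^\alpha$ for $h\le1$. For $D\ge D_0$ and $N\ge4D$,*
$$
\frac{e^{2D}}{CD^3}\le n^*\le C_{K,\alpha}\,e^{2D}(\log N+WD).
$$

The proof is in Appendix A.9. The entropy condition holds when the small maps depend in a Lipschitz way on finitely many bounded weights. The lower bound holds even if these maps are known exactly. For $8\log N\le D\le N/4$, Theorem 4.3 with $\theta^*=\theta^\circ$ and $\theta=\theta^\bullet$ also gives the lower bound $e^{2D}/(CN^3)$ for the equivariant members of $\mathcal F$, provided there are any.

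For a $D$-expander with $D\ge8\log N$, Theorems 4.3 and 5.1 give three regimes. They apply to every $f^*\in\mathcal F$, with boundaries determined up to factors polynomial in $N$ and $W$.

| Sample size | What the data determine |
|---|---|
| $n\ll e^D$ | They cannot exclude any $D'$-expander with $D'\ge D$. |
| $e^D\ll n\ll e^{2D}$ | They determine the effective degrees, but cannot exclude any $D$-expander. |
| $n\gg e^{2D}$ | They determine every edge probability. |

For example, take $y=Ax$ with independent features uniform on $[-1,1]$. This network satisfies our assumptions with $\omega(h)=h$. The variable $3y_ix_j$ has mean $\theta^*_{ij}$ and variance at most $3D$. A learner who knows the network thus needs $O(D\log N)$ samples, by a median of means. A learner who knows only that it belongs to $\mathcal F$ needs at least $e^{2D}/(CD^3)$.

## 7. Conclusions

Edge probabilities can be calibrated through an unknown deep network, and the cost is exponential in the effective degree, with optimal exponent two. In sparse graphs, occasional isolated pairs provide enough evidence. In dense graphs, an excellent fit of the output distribution does not by itself support the learned probabilities. Further restrictions on the network are then necessary.

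Our results concern directed graphs with independent edges and no self-loops. The lower bounds apply to model classes rich enough to contain the rewired networks, and do not assert that gradient descent finds them. They are thus consistent with the experiments of Manenti et al., which use sparse graphs and small architectures. The optimal sample size under Gaussian noise remains open.

## A. Proofs of the Theoretical Results

### A.1. Rewiring preserves the model class

*Proof of Lemma 4.1.* Every ancestor of $i$ in $T(A)$ belongs to $B_i(A)$. For $k\in B_i(A)$, row $k$ of $T(A)$ is determined by $A[B_k(A)]$, and hence by $A[B_i(A)]$. Thus $f_T$ is local.

The second property of a rewiring shows that $f_T$ has the same small maps as $f$. It also shows that each graph condition in Assumption 3.3 passes from $A$ to $T(A)$, so $f_T$ is responsive with the same $\omega$. Finally, applying $f(x,\cdot)$ cannot increase total variation distance. ∎

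### A.2. A dense random graph names its own nodes

Let all colours $c_i^0$ be equal. Let $c_i^{r+1}$ consist of $c_i^r$ together with the multiset of colours $c_j^r$, $j\in S_i$.

**Lemma A.1.** *If $\theta_{ij}\le1/2$ and $\sum_j\theta_{ij}\ge m$ for all $i$, then the colours $c_i^3$ are distinct except with probability at most $CN^2e^{-m/4}$.*

*Proof.* We may assume that $m$ exceeds an absolute constant. Generate $A$ by drawing $R\sim P^{2\theta}$ and retaining each edge with probability $1/2$. By the Chernoff bound, every row $R_i$ has at least $k=\lfloor m\rfloor$ elements, except with probability $Ne^{-m/4}$. Fix such an $R$, and subsets $R_i'\subseteq R_i$ of size $k$. Let $\mathcal E_r(t)$ be the event that every $R_i'$ carries more than $t$ colours in round $r$.

For $U\subseteq V$ and $\psi:U\to V\setminus U$, we claim that
$$
P\big(\mathcal E_r(t),\ c_u^{r+1}=c_{\psi(u)}^{r+1}\text{ for all }u\in U\big)\le2^{-t|U|}.\tag{2}
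$$
Fix the rows outside $U$. Equal colours in round $r+1$ imply equal colours in all earlier rounds. On the event in (2), the fixed rows therefore determine every colour through round $r+1$: in each round, nodes outside $U$ compute their colours from the previous round, and $u\in U$ copies $\psi(u)$.

If these forced colours violate $\mathcal E_r(t)$, the event is empty. Otherwise, for each $u\in U$, it prescribes the size of the intersection of $S_u$ with more than $t$ fixed disjoint sets that meet $R_u$. These sizes are independent binomial variables, each with largest atom at most $1/2$. This proves (2).

For round one, the largest atom of the degree is at most $k^{-1/2}$. Thus the probability that $c_u^1=c_{\psi(u)}^1$ for all $u\in U$ is at most $k^{-|U|/2}$.

If $R_i'$ carries at most $t$ colours, some $k-t$ of its nodes copy colours from the other $t$. There are at most $2^kt^{k-t}$ such patterns. Take $t_1=\lfloor\sqrt k/16\rfloor$ and $t_2=\lfloor k/2\rfloor$. For large $k$ we have $t_22^{-t_1}\le1/16$, so
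$$
\begin{aligned}
P(\mathcal E_1(t_1)^c)&\le N2^k(t_1/\sqrt k)^{k-t_1}\le N2^{-k},\\
P(\mathcal E_1(t_1)\setminus\mathcal E_2(t_2))&\le N2^k(t_22^{-t_1})^{k-t_2}\le N2^{-k}.
\end{aligned}
$$
By (2) with $|U|=1$, the probability that $\mathcal E_2(t_2)$ holds and two colours coincide in round three is at most $N^22^{-t_2}$. Adding the bounds proves the lemma. ∎

### A.3. Message passing can thin a graph deterministically

*Proof of Theorem 4.2.* Put
$$
\theta=\lambda\theta^*,\qquad \kappa=(1-1/\lambda)^2,\qquad m=(\lambda-\tfrac12)D,\qquad a=\kappa m/10\ge\gamma D.
$$
Since $\theta^*_{ij}\ge(1-\theta^*_{ij})w^*_{ij}$, the rows of $\theta$ sum to at least $m$. If $e^a\le N$, the identity map satisfies the claim. Otherwise choose a prime $q\in[e^a,2e^a]$.

**Short names.** Let $u_r,v_r$, $r=0,1,2$, be independent uniform polynomials of degree less than $N$ over $\mathbb F_q$. Set $\ell_i^0=0$ and
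$$
\ell_i^{r+1}=u_r(\ell_i^r)+\sum_{j\in S_i}v_r(\ell_j^r).
$$
Suppose that $\ell^r$ and $c^r$ induce the same partition. Nodes with equal $c^{r+1}$ then receive equal names. For nodes with different $c^{r+1}$, the difference of the names is a nonzero linear form in independent uniform variables, because $q>N$. It vanishes with probability $1/q$. By Lemma A.1, the names $\ell=\ell^3$ are distinct except with probability
$$
\beta\le CN^2e^{-m/4}+3N^2/q\le CN^2e^{-a}.
$$

**The mask.** Independently choose uniform polynomials $u$ in one variable and $v$ in two variables, of degree less than $N$ in each. Fix $J\subseteq\mathbb F_q$ with $|J|=\lfloor q/\lambda\rfloor$, and put $\rho=|J|/q$. Define
$$
\Phi_\ell(S)=\Big\{j\in S:\ u(\ell_j)+\sum_{k\in S}v(\ell_k,\ell_j)\in J\Big\}.
$$
For fixed distinct names, all values $u(\ell_j)$ and $v(\ell_k,\ell_j)$ are independent and uniform. The sets $\Phi_\ell(S)$ are therefore pairwise independent as $S$ varies. Each has the law $\Pi(\cdot\mid S)$ obtained by retaining elements of $S$ independently with probability $\rho$. Let $T_0(A)$ have rows $\Phi_\ell(S_i)$.

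**Replacing one row at a time.** For fixed polynomials, define $A^{(i)}$ by applying $\Phi_\ell$ to the first $i$ rows and independent random thinning to the others. The names are always computed from $A$. Then $A^{(0)}\sim P^{\rho\theta}$ and $A^{(N)}=T_0(A)$.

To compare $A^{(i-1)}$ and $A^{(i)}$, condition on the rows of $A$ other than $i$ and on their thinning coins. Row $S=S_i$ affects the other nodes only through
$$
z(S)=(\ell_i^1,\ell_i^2,\ell_i^3)\in\mathbb F_q^3.
$$
Thus $z$ determines all the names, which we write as $\ell(z)$, and all the other output rows. If $p$ is the law of $S_i$, the conditional total variation distance is at most
$$
\frac12\sum_{z,Q}\bigg|\sum_{S:z(S)=z}p(S)\Big(\mathbf 1\{\Phi_{\ell(z)}(S)=Q\}-\Pi(Q\mid S)\Big)\bigg|.
$$
Values of $z$ with repeated names contribute at most $\beta$ on average. For the remaining values, average over $u,v$, which do not affect $z(S)$. Pairwise independence and Cauchy–Schwarz bound their contribution by
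$$
\sum_{z,Q}\Big(\sum_{S:z(S)=z}p(S)^2\Pi(Q\mid S)\Big)^{1/2}
\le q^{3/2}\sum_Q\Big(\sum_Sp(S)^2\Pi(Q\mid S)\Big)^{1/2}
=q^{3/2}\prod_j\chi(\theta_{ij}),
$$
where
$$
\chi(t)=\sqrt{(1-t)^2+(1-\rho)t^2}+t\sqrt\rho.
$$
The function $\chi$ is convex, $\chi(0)=1$, and
$$
\chi(\tfrac12)=\tfrac12\big(\sqrt{2-\rho}+\sqrt\rho\big)\le1-(1-\rho)^2/8\le1-\kappa/8.
$$
Hence $\chi(t)\le1-\kappa t/4$ on $[0,1/2]$. The contribution is at most $q^{3/2}e^{-\kappa m/4}\le3e^{-a}$.

Sum over $i$, and use $\mathrm{TV}(P^{\rho\theta},P^{\theta^*})\le N^2/q$. On average over the polynomials,
$$
\tau:=\mathrm{TV}\big((T_0)_\#P^\theta,P^{\theta^*}\big)\le CN^3e^{-a}.
$$
Fix polynomials for which this bound holds.

**Obtaining a rewiring.** Let $T$ agree with $T_0$, except that it restores the original row whenever $T_0$ leaves fewer than two elements. Rows of size at most one are unchanged, and all other rows retain at least two elements. Since $T$ is computed by message passing, it is a rewiring.

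Under $P^{\theta^*}$, a given row has size at most one with probability at most $Ne^{-D}$. So $T(A)\ne T_0(A)$ with probability at most $\tau+N^2e^{-D}$, which gives the claimed bound.

**Implementation.** Three layers compute the names. A fourth aggregates the powers $1,\ell_k,\dots,\ell_k^{N-1}$, after which membership in $\Phi_\ell(S_i)$ depends only on the states of the two endpoints. A fifth counts the retained edges. All nodes use the same rules, so $T$ is equivariant. As $\log q=O(N)$, the arithmetic has Boolean circuits of polynomial size. Messages can be sent as bit strings, whose coordinatewise sums are integers at most $N$. ReLU networks of polynomial size decode these integers and simulate the circuits exactly.

With identifiers, take $\ell_j=j$ and use a set $J_{ij}$ of size $\lfloor q\theta^*_{ij}/\theta_{ij}\rfloor$ for each edge, with $0/0=0$. Every retention probability is at most $1/\lambda$, so the same estimates apply. ∎

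### A.4. Expanders are indistinguishable below the threshold

*Proof of Theorem 4.3.* We may assume that $D$, and hence $N$, exceeds an absolute constant, and that $ne^{-2D}\le1$.

**Types.** A *core* of $A$ is the subgraph induced on a strongly connected component with at least $N-1$ nodes. There is at most one. We distinguish the following *regular types* of graph:

- The core has vertex set $V$.
- The core has vertex set $V\setminus\{s\}$, row $s$ is empty and column $s$ is nonempty.
- The core has vertex set $V\setminus\{s\}$, column $s$ is empty and row $s$ is nonempty.

The node $s$ is part of the type. All other graphs have the *exceptional* type.

Call a set *closed* if no edge enters it from outside. If $u=\min\{|U|,N-|U|\}$, then under either distribution $U$ is closed with probability at most $\min\{e^{u^2-uD},e^{-uD/4}\}$. Use the first bound for $2\le u\le15$ and the second for $u\ge16$. Since $N\le e^{D/8}$, a closed set with $u\ge2$ exists with probability at most $CN^2e^{-2D}$.

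Any two specified lines of $A$, meaning rows or columns, are both empty with probability at most $2e^{-2D}$. Hence, outside an event of probability at most $\beta=CN^2e^{-2D}$, there is at most one nonempty proper closed set, and its size is $1$ or $N-1$. Ancestor sets are closed, so the type is then regular and is determined by the empty line, if there is one.

Each type involving a node $s$ therefore has probability in $[e^{-D}-\beta,e^{-D}]$ under $\theta^*$, and in $[e^{-D'}-\beta,e^{-D'}]$ under $\theta$. The two types can thus be coupled to be equal and regular except with probability
$$
\Delta=C\big(N(e^{-D}-e^{-D'})+N^3e^{-2D}\big).\tag{3}
$$
For large $D$ we have $\beta\le e^{-D}/2$. The same estimates then show that, under $\theta^*$, each $A[V']$ with $|V'|\ge N-1$ is strongly connected with probability at least $1/2$.

**The rewiring.** For each strongly connected graph $G$ on such a set $V'$, independently draw a table entry consisting of:

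- a graph on $V'$ drawn from $\theta^*$, conditioned to be strongly connected;
- if $V'=V\setminus\{s\}$, an independent row and column for $s$ drawn from $\theta^*$, each conditioned to be nonempty.

If $A$ has core $G$, replace the core by the stored graph. Also replace a nonempty row or column of $s$ by the stored one. If $A$ has no core, leave it unchanged.

This map preserves all ancestor sets. A node whose row is changed has the entire core among its ancestors, and its ancestor graph determines which replacement applies. Thus $T$ is a rewiring.

Given $A^1,\dots,A^n$ with regular types and distinct cores, the graphs $T(A^t)$ are independent. Each has law $P^{\theta^*}$ conditioned on its type.

Under $\theta$, any particular graph on $V'$ has probability at most $e^{-(N-2)D}$, because all edge probabilities are at most $1/2$. Two samples therefore have isomorphic cores with probability at most
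$$
N^{N+1}e^{-(N-2)D}\le e^{-4D}.
$$
The total variation distance is at most $n\Delta+n^2e^{-4D}$, as required.

**Equivariance.** Suppose that $\theta^*$ is constant. Leave $A$ unchanged if its core has a nontrivial automorphism. For every other isomorphism class of cores, draw the entry for one representative and transport it along the unique isomorphisms, extended to the missing node. The resulting $T$ is equivariant, and the transported entries have the required laws. It remains to bound the probability of an automorphism.

For an orbit of at least two ordered pairs, with edge probabilities $t_e\le1/2$, Hölder's inequality shows that all entries agree with probability
$$
\prod_et_e+\prod_e(1-t_e)\le\prod_e\big(t_e^2+(1-t_e)^2\big)^{1/2}\le\prod_e(1-t_e)^{1/2}.
$$
A permutation of $V'$ that moves $k$ nodes moves pairs of total $w$-weight at least
$$
L_k=\max\{k(D-1),\ 2k(D-1)-k^2\}.
$$
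It is therefore an automorphism with probability at most $e^{-L_k/2}$. Using the second expression for $k\le5$ and the first for $k\ge6$ gives $\sum_{k\ge2}N^ke^{-L_k/2}\le CN^2e^{-2D}$. A union bound over $V'$ and the samples adds at most $CnN^3e^{-2D}$. ∎

### A.5. A small network attains the sharp exponent

*Proof of Proposition 4.4.* We use the first construction of Appendix A.4, with $\theta=\theta^\circ$ and $\theta^*=\theta^\bullet$, and compress its table. Fix $V'$. Let $\nu$ be the law of $A[V']$ under $\theta^\circ$, conditioned on strong connectivity. Let $\nu'$ be the required law of a table entry.

The entropy of a Bernoulli variable with parameter $t=1-e^{-w}\le1/2$ has second derivative
$$
-\frac{1-t}t-(1-t)\log\frac{1-t}t\le-1
$$
with respect to $w$. Since $\sum_{i\ne j}(w^\bullet_{ij}-w^\circ_{ij})=0$, the entropy of $P^{\theta^\circ}$ exceeds that of $P^{\theta^\bullet}$ by at least
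$$
\tfrac12\sum_{i\ne j}(w^\bullet_{ij}-w^\circ_{ij})^2\ge cN^2.
$$
Omitting one node changes these entropies by $O(N)$. All edge probabilities lie in $[c,1/2]$, and each conditioning event in $\nu$ and $\nu'$ has probability at least $1/2$. Hoeffding's inequality, applied to the unconditioned log-probabilities, therefore gives
$$
P\big(\nu(G)>\tau\nu'(Q)\big)\le C\tau,\qquad \tau=e^{-cN^2},\tag{4}
$$
for independent $G\sim\nu$ and $Q\sim\nu'$, after decreasing $c$.

Rejection sampling with $O(N^2)$ trials and $O(N^2)$-bit precision gives a polynomial-size sampler whose law $\tilde\nu$ is within $\tau$ of $\nu'$. If all trials fail, it returns a fixed valid entry. Supply its random bits by applying a uniformly random affine map over $\mathbb F_2$ to the encoding of $G$. The resulting entries $\Psi(G)$ are pairwise independent with law $\tilde\nu$.

For each $Q$, separate the graphs with $\nu(G)>\tau\nu'(Q)$ and bound the variance of the sum over the rest:
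$$
\mathbb E\big|\Psi_\#\nu(Q)-\tilde\nu(Q)\big|
\le2\tilde\nu(Q)\,\nu\{G:\nu(G)>\tau\nu'(Q)\}+\sqrt{\tau\nu'(Q)\tilde\nu(Q)}.
$$
Summing over $Q$ and using (4) gives $\mathbb E\,\mathrm{TV}(\Psi_\#\nu,\nu')\le C\sqrt\tau$. Fix an affine map attaining this bound for each $V'$.

Conditioned on a regular type, the core has law $\nu$. By (3),
$$
\mathrm{TV}(T_\#P^{\theta^\circ},P^{\theta^\bullet})\le CN^3e^{-2D}+C\sqrt\tau\le CD^3e^{-2D}.
$$
With identifiers, $N$ rounds of forwarding adjacency lists give each node its ancestor graph. A polynomial-size circuit then computes its new row. ∎

### A.6. Two-node events guarantee calibration

*Proof of Theorem 5.1.* For later use, we allow weights $F_i(g)\in[0,1]$ and assume three properties:

(i) Each average used by the estimator is computed with error at most $\eta$.

(ii) For each $i$, some element of the first net has $F_i(g)\ge1-\eta$ on all samples with $S_i=\emptyset$. For each pair, some element of the second net has this property on all samples in $E_1$.

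(iii) For all elements of the respective nets,
$$
\widehat{\mathbb E}\big[F_i(g)\mathbf 1\{S_i\ne\emptyset\}\big]\le\eta,\qquad
\widehat{\mathbb E}\big[F_i(g)\mathbf 1\{S_j=\emptyset,\ S_i\not\subseteq\{j\}\}\big]\le\eta.
$$

In the setting of the theorem, (i) and (ii) are immediate. For (iii), note that $F_i(g)=1$ implies $|f_i^*-g|\le3h$. By Assumption 3.3, each average is dominated by the frequency of an event of probability at most $\eta/2$. The Chernoff bound and a union bound show that (iii) fails with probability at most $N^2e^{H(h)-n\eta/6}\le\delta/2$.

Let $I_i=\mathbf 1\{S_i=\emptyset\}$. By (i), (ii) and the choice of $\hat g_i$, we have $\widehat{\mathbb E}Z_i\ge\widehat{\mathbb E}I_i-3\eta$. Together with (iii), this gives
$$
\widehat{\mathbb E}|Z_i-I_i|=\widehat{\mathbb E}I_i-\widehat{\mathbb E}Z_i+2\widehat{\mathbb E}[Z_i(1-I_i)]\le5\eta.\tag{5}
$$

Let $\bar a_0,\bar a_1$ be the empirical frequencies of $E_0,E_1$. Replacing $Z_i,Z_j$ by $I_i,I_j$ changes each average in Step 2 by at most $10\eta$. Moreover, $I_iI_j=\mathbf 1_{E_0}$ and
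$$
I_j(1-I_i)=\mathbf 1_{E_1}+\mathbf 1\{S_j=\emptyset,\ S_i\not\subseteq\{j\}\}.
$$
By (ii) and (iii), $\max_g\widehat{\mathbb E}[I_j(1-I_i)F_i(g)]$ is within $\eta$ of $\bar a_1$. Including the error in (i), we obtain $|\hat a_r-\bar a_r|\le12\eta$ for $r=0,1$.

By (1) and the Chernoff and Hoeffding bounds, with probability at least $1-\delta/2$ all pairs satisfy
$$
\bar a_0+\bar a_1\ge\mu/2,\qquad\Big|\frac{\bar a_1}{\bar a_0+\bar a_1}-\theta^*_{ij}\Big|\le\varepsilon/2.
$$
Then $\hat a_0+\hat a_1>0$. Since $(1-\hat\theta_{ij})\hat a_1=\hat\theta_{ij}\hat a_0$,
$$
\Big|\hat\theta_{ij}-\frac{\bar a_1}{\bar a_0+\bar a_1}\Big|
=\frac{\big|(1-\hat\theta_{ij})(\hat a_1-\bar a_1)-\hat\theta_{ij}(\hat a_0-\bar a_0)\big|}{\bar a_0+\bar a_1}
\le\frac{24\eta}\mu<\frac\varepsilon2.
$$

For $\mu=e^{-D}$, the Chernoff bound gives $\widehat{\mathbb E}I_i\in(1\pm\varepsilon/4)e^{-D_i}$ for all $i$ with probability at least $1-\delta/2$. By (i) and (5), $|\hat\pi_i-\widehat{\mathbb E}I_i|\le6\eta$. Thus $\hat\pi_i\in(1\pm0.31\varepsilon)e^{-D_i}$, and taking logarithms completes the proof. ∎

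### A.7. Deconvolution removes known noise

*Proof of Proposition 5.2.* Put $s=h\sqrt\eta/4$ and
$$
k(u)=\left(\frac{\sin(u/2s)}{u/2s}\right)^2.
$$
This is the characteristic function of a probability law on $[-1/s,1/s]$. It takes values in $[0,1]$, is at least $1-\eta$ for $|u|\le h\eta/4$, and is at most $\eta/4$ for $|u|>h$.

Use $(h\eta/4)$-nets and the noiseless weights $F_i(g)=k(f_i^*-g)$. Property (ii) holds. Each variable in (iii) lies in $[0,1]$ and has mean at most $\omega(h)+\eta/4\le\eta/2$, so the previous Chernoff argument applies.

For fixed $x$ and net elements, each product of weights used by the estimator is the integral of $\exp(\mathrm i\,tf_i^*+\mathrm i\,t'f_j^*)$ against a complex measure. This measure has total variation norm at most two and is supported on $|t|,|t'|\le2/s$. Replace the exponential by
$$
\frac{\exp(\mathrm i\,ty_i+\mathrm i\,t'y_j)}{\varphi(t)\varphi(t')}
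$$
and take the real part of the integral. Conditionally on $(x,A)$, this is an unbiased estimate of the product, bounded by $2b^{-2}$.

There are at most $3N^2e^{3H(h\eta/4)}$ products. Hoeffding's inequality gives (i) for all of them at the stated sample size. Replace negative values of $\hat a_0,\hat a_1$ by zero, which cannot increase their errors. Appendix A.6 now applies, with the failure probabilities adjusted by a constant factor. ∎

### A.8. Responsiveness of graph neural networks

*Proof of Proposition 3.4.* In either case of Assumption 3.3, there is a node $k\in S_i$ whose feature is not an argument of $g$.

(a) Every coordinate of every $z^l$ is nondecreasing in $x$. Increasing $x_k$ by $t$ increases $z_i^1$ by at least $\zeta t$, and the residual connections pass this increase to $z_i^L$. Given the other inputs, the values of $x_k$ with $|f_i-g|\le h$ thus lie in an interval of length at most $2h/\zeta$.

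(b) For almost every value of the arguments of $g$, the output is a nonconstant analytic function of the remaining inputs. Its level sets have measure zero, so its conditional law has no atoms. The largest conditional mass of an interval of length $2h$ therefore tends to zero with $h$. By dominated convergence, so does its expectation. Let $\omega$ be the maximum of these expectations over the finitely many choices of $A,i,j$. ∎

### A.9. The bounds match

*Proof of Theorem 6.1.* In Theorem 5.1, take $\varepsilon=1/20$ and $\delta=1/4$. We can choose $h$ with $\log(2/h)=O_{K,\alpha}(D)$, which gives the upper bound.

For the lower bound, place $\theta^\circ$ and $\theta^\bullet$ on a set $V_0$ of $\lceil4D\rceil$ nodes, and set all other probabilities to zero. Apply the map of Proposition 4.4 to $A[V_0]$ and leave the remaining entries unchanged. This preserves reachability within $A[V_0]$, and hence within $A$. Each new row is determined by the corresponding ancestor graph, so the extended map $T$ is a rewiring.

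Take any $f\in\mathcal F$. By Lemma 4.1, both $(f,\theta^\bullet)$ and $(f_T,\theta^\circ)$ are admissible models. Their laws for $n$ samples are within total variation distance $CnD^3e^{-2D}$.

The two parameters differ by more than $1/6$ in some entry, so no estimate is within $1/20$ of both. Success with probability $3/4$ under each model requires total variation distance at least $1/2$. Hence $n\ge e^{2D}/(2CD^3)$. ∎
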